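# Multiple Response Learning Automata Can Prefer Dominated Actions

Claude

*Autonomous unpublished manuscript*

*Abstract*— **A linear Multiple Response learning automaton moves its action probabilities by an amount that depends on how good or bad the response was. Suppose that it uses the same rates for every action, in a stationary environment. We ask whether it chooses an action more often, in the long run, than another action whose responses are stochastically worse. With two actions it always does. With $K\ge3$ actions, there are automata with arbitrarily small rates, and environments whose actions are all strictly ordered by stochastic dominance, in which the $K-1$ best actions are ranked in any prescribed way. With $K\ge4$ actions, and one reward rate close to one, the automaton and the environment can be chosen so that $K-2$ actions are strictly ordered while the limiting probabilities approximate any prescribed vector. Thus an ergodic automaton can spend all but an arbitrarily small fraction of its time on a dominated action. Finally, without penalties, two actions that start with equal probabilities keep their order in the mean when $K\le3$, but not always when $K\ge4$.**

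## I. Introduction

A learning system should, at the least, come to favor the better of two actions. The meaning of "better" may depend on the attitude to risk. It does not when one action is at least as likely as the other to reach every level of response, that is, when it stochastically dominates the other.

Linear reinforcement schemes go back to Bush and Mosteller [2], and their theory is presented by Narendra and Thathachar [12]. Norman [13] proved general convergence theorems for them. Oommen and Thathachar [14] characterized the automata that are ergodic in the mean. Economides [4] introduced Multiple Response automata, in which every grade of reward or penalty has its own rate. He computed their limiting probabilities under a condition that balances the rates against the environment, and under this condition a dominated action is never preferred. Without it, the equations for the mean do not close.

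Several authors have studied rules whose steps depend on the payoff, such as that of Cross [3]. Börgers, Morales and Sarin [1] considered improvement from one period to the next. March [10] and Oyarzun and Sarin [15] showed how learning produces attitudes to risk. Lamberton, Pagès and Tarrès [9] determined when the two-action reward-inaction scheme can be absorbed at the wrong action. In population games, dominated strategies can survive because payoffs cycle [7], because imitation is biased toward rare or frequent strategies [11], or because shocks of unequal variance overturn an ordering of mean payoffs [8]. We know of no earlier example in which a linear scheme, in a stationary environment, prefers a stochastically dominated action.

In this note, we determine the number of actions at which graded responses can produce such a preference. It is three for the ergodic automata (Theorems 1 and 4), and four for the automata without penalties (Theorems 3 and 6). Our main result, Theorem 5, concerns ergodic automata with at least four actions and one large reward rate. It shows that dominance among all but two of the actions places no restriction on the limiting probabilities, up to an arbitrarily small error. In the negative results we choose both the rates and the environment.

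## II. Multiple Response Learning Automata with Common Rates

We consider the Q-MRL algorithm of [4], with actions $a_1,\dots,a_K$ and with the step size absorbed into the rates. All actions have the same set of responses and the same rates

$$1>\alpha^1>\dots>\alpha^R>0,\qquad 1>\beta^1>\dots>\beta^P>0 .$$

We identify a response with its *signed rate* $s$, which is $\alpha^k$ for reward $k$ and $-\beta^k$ for penalty $k$. A better response has a larger $s$.

The vector $\mathbf P(n)$ of action probabilities lies in the simplex $\Delta$, whose vertices are $\mathbf e_1,\dots,\mathbf e_K$. In state $\mathbf p$, the automaton selects $a_i$ with probability $p_i$, receives $s$ from a distribution $\nu_i$, and moves to

$$T_{i,s}\mathbf p=\begin{cases}(1-s)\mathbf p+s\,\mathbf e_i, & s\ge0,\\[1mm] (1-|s|)\mathbf p+|s|\,\dfrac{\mathbf 1-\mathbf e_i}{K-1}, & s<0 .\end{cases}$$

The *environment* is $(\nu_1,\dots,\nu_K)$. As in [4], every response has positive probability under every action. In the Q-MRL$_\alpha$ algorithm, all the penalties have $s=0$.

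We use two results of Norman [13, Theorems 2.2 and 2.3]. Consider a chain on a compact metric space that applies one of finitely many nonexpanding maps, with Lipschitz probabilities. Suppose that a strict contraction has positive probability in every state. Let $\Sigma_n(\mathbf p)$ be the support of the chain after $n$ steps from $\mathbf p$.

- **(N1)** If $\operatorname{dist}(\Sigma_n(\mathbf p),\Sigma_n(\mathbf p'))\to0$ for all $\mathbf p,\mathbf p'$, then the chain converges in distribution to a limit that does not depend on the initial state.
- **(N2)** If there are finitely many absorbing states, and for each $\mathbf p$ the distance from $\Sigma_n(\mathbf p)$ to one of them tends to zero, then the chain converges almost surely to an absorbing state. The absorption probabilities are continuous in $\mathbf p$.

A penalty moves the state into the interior of $\Delta$, after which $a_1$ can be rewarded any number of times. So (N1) applies to every Q-MRL automaton, and

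$$P_i^*=\lim_{n\to\infty}E[P_i(n)]$$

exists and is independent of $\mathbf P(0)$. For Q-MRL$_\alpha$, (N2) applies, and the same limit is the probability of absorption at $\mathbf e_i$.

Let $A_i=\int\max(s,0)\,d\nu_i$, $B_i=\int\max(-s,0)\,d\nu_i$ and $S_i=A_i+B_i$. Write $\bar B=\sum_jp_jB_j$ and $\bar S=\sum_jp_jS_j$. The updating rule gives

$$E[P_i(n+1)-p_i\mid\mathbf P(n)=\mathbf p]=p_i(S_i-\bar S)+\frac{\bar B-KB_ip_i}{K-1}.\tag{1}$$

## III. Norms of Behavior

*Definition 1:* Action $a_i$ *dominates* $a_j$, written $a_i\succ a_j$, iff $\nu_i\ne\nu_j$ and $\nu_i[t,1)\ge\nu_j[t,1)$ for all $t$.

*Definition 2:* A Q-MRL automaton is *order preserving* iff, in every environment, $a_i\succ a_j$ implies $P_i^*\ge P_j^*$.

Dominance implies $A_i\ge A_j$ and $B_i\le B_j$, with at least one strict inequality. The balance condition of [4] says that all the $S_i$ are equal. It makes $P_i^*$ proportional to $1/B_i$, in agreement with dominance. The usual deterministic approximation also agrees with dominance, because at a zero of (1),

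$$p_i\Big(\bar S-A_i+\frac{B_i}{K-1}\Big)=\frac{\bar B}{K-1}.$$

Any reversal must therefore come from the fluctuations.

The next two theorems are elementary, and we include them for comparison. Expectations in their proofs refer to the limit distribution, under which (1) has mean zero.

*Theorem 1:* If $K=2$ and $a_1\succ a_2$, then $P_1^*>P_2^*$.

*Proof:* Let $C=E[p_1p_2]\in(0,1/4]$. Equation (1) gives $C(S_1-S_2)=B_1P_1^*-B_2P_2^*$. Hence

$$(B_1+B_2)(P_1^*-P_2^*)=2C(A_1-A_2)+(1-2C)(B_2-B_1)>0 .\qquad\square$$

The traditional $L_{R-P}$ and $L_{R-\epsilon P}$ schemes never starve the best actions.

*Theorem 2:* Let $R=P=1$ and $\alpha^1\ge\beta^1$, and let the penalty probabilities be $c_1\le\dots\le c_K$. Then $P_1^*+\dots+P_k^*\ge k/K$ for every $k$.

*Proof:* Sum (1) over $i\le k$. The first terms add up to $(\alpha^1-\beta^1)\sum_{i\le k<j}p_ip_j(c_j-c_i)\ge0$. Taking expectations, we obtain

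$$(K-k)\sum_{i\le k}c_iP_i^*\ge k\sum_{j>k}c_jP_j^* .$$

The inequality remains true when every $c_i$ and $c_j$ is replaced by $c_k>0$. □

Without penalties, the order is kept at every time even in the presence of an arbitrary third action.

*Theorem 3:* For the Q-MRL$_\alpha$ algorithm with $K\le3$, if $a_1\succ a_2$ and $P_1(0)\ge P_2(0)$, then $E[P_1(n)]\ge E[P_2(n)]$ for all $n$.

*Proof:* We may take $K=3$, since $P_3(0)=0$ is allowed. Put $D=p_1-p_2$, $w=p_1+p_2$ and $w_s=(1-s)w+s$. We may assume $w>0$. For a nonnegative nondecreasing function $H$ on $(0,1]$, let $f_H(\mathbf p)=DH(w)/w$. Then

$$p_1f_H(T_{1,s}\mathbf p)+p_2f_H(T_{2,s}\mathbf p)=DH(w_s),$$

$$p_1f_H(T_{1,s}\mathbf p)-p_2f_H(T_{2,s}\mathbf p)=\frac{(1-s)D^2+sw}{(1-s)w+s}\,H(w_s)=:\Psi(s).$$

The fraction is a weighted average of $D^2/w$ and $w\ge D^2/w$, and the weight of $w$ increases with $s$. Thus $\Psi$ is nondecreasing. With $\bar\nu=(\nu_1+\nu_2)/2$, we get

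$$E[f_H(\mathbf P(n+1))\mid\mathbf P(n)=\mathbf p]=f_{WH}(\mathbf p)+\tfrac12\int\Psi\,d(\nu_1-\nu_2)\ge f_{WH}(\mathbf p),$$

where

$$WH(w)=w\int H(w_s)\,d\bar\nu+(1-w)\int H((1-s)w)\,d\nu_3 .$$

Both integrals are nondecreasing in $w$, and the first is at least the second. So $WH$ is again nonnegative and nondecreasing. Starting with $H(w)=w$ and iterating,

$$E[P_1(n)-P_2(n)]\ge f_{W^nH}(\mathbf P(0))\ge0 .\qquad\square$$

## IV. Arbitrary Rankings with Small Rates

Our constructions are simpler in continuous time. A *weighted environment* assigns to each $a_i$ a finite measure $\nu_i$, with finite support in $(-1,1)\setminus\{0\}$, and a number $r_i\ge0$. We identify it with its generator

$$Lf(\mathbf p)=\sum_ip_i\Big\{\int[f(T_{i,s}\mathbf p)-f(\mathbf p)]\,\nu_i(ds)+r_i(\mathbf e_i-\mathbf p)\cdot\nabla f(\mathbf p)\Big\}.$$

Thus $a_i$ receives the response $s$ with intensity $p_i\nu_i\{s\}$, and $r_i$ represents a *stream* of infinitesimal rewards. The *test functions* are the $C^1$ functions, or all continuous functions if there are no streams. Here $a_i\succ a_j$ means that the two actions have different data, that $r_i\ge r_j$, and that for all $t>0$,

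$$\nu_i[t,1)\ge\nu_j[t,1),\qquad \nu_i(-1,-t]\le\nu_j(-1,-t].$$

The following lemma returns us to the automata of Section II. The reduction to rare perturbations is a familiar one; see Fudenberg and Imhof [6].

*Lemma 1:* Let $L_0$ and $L_1\neq0$ be weighted environments, where $L_1$ consists of penalties only. Let $\mathcal O\subset\Delta$ be relatively open. Suppose that $\mathcal O$ contains the mean of every probability measure $\mu$ on $\Delta$ such that, for all test functions $f$ of $L_0$,

(a) $E_\mu L_0f=0$, and

(b) $E_\mu L_1f\ge0$ whenever $L_0f\le0$ on $\Delta$.

Then, for every small enough $b>0$, there are a Q-MRL automaton and an environment with $\mathbf P^*\in\mathcal O$, in which all the dominance relations of $L_0+bL_1$ hold. The rates are those of $L_0+bL_1$, together with at most two arbitrarily small reward rates.

*Proof:* Call $\mu$ stationary for $L$ if $E_\mu Lf=0$ for all test functions. If $\mu_b$ is stationary for $L_0+bL_1$, then

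$$bE_{\mu_b}L_1f=-E_{\mu_b}L_0f .$$

So every weak limit point as $b\to0$ satisfies (a) and (b). By compactness, for small $b$ every stationary measure has its mean in $\mathcal O$. Fix such a $b$.

For small $\eta>0$, make three changes.

1. Replace each stream by an atom of mass $r_i/\eta$ at $\eta$.
2. Choose $M\ge2$ larger than all the total masses, and raise each total mass to $M$ with an atom at $\eta/M$.
3. For every action, add mass $\eta$ at each signed rate now in use.

Dividing by the common total mass gives an environment with positive response probabilities. Dominance is preserved. Indeed, for $t>\eta/M$ the upper tails remain ordered, and for $t\le\eta/M$ the mass below $t$ comes only from penalties.

The limit distribution of this automaton is stationary for the modified generator. Applied to any test function, that generator converges uniformly to $L_0+bL_1$ as $\eta\to0$. By compactness again, $\mathbf P^*\in\mathcal O$ for small $\eta$. □

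Further rates can be introduced in the third change. Hence the counterexamples of Theorems 4 and 5 can also be placed in the subclasses Q-MRL$_{\alpha=\beta}$ and Q-MRL$_{\beta=\epsilon\alpha}$ of [4].

*Theorem 4:* Let $K\ge3$, let $0<\theta<1$, and let $\rho$ be any permutation of $1,\dots,K-1$. There are a Q-MRL automaton with all rates below $\theta$, and an environment, such that

$$a_1\succ a_2\succ\dots\succ a_K\qquad\text{and}\qquad P^*_{\rho(1)}>P^*_{\rho(2)}>\dots>P^*_{\rho(K-1)} .$$

The idea is that each penalty passes some probability to the worst action. The penalties of that action then wash out the differences between the others. A larger penalty provokes more washing out, and so it may leave a smaller trace.

*Proof:* Put $N=K-1$ and $q=1-\theta/2$.

*Step 1: An oscillating function.* Let $(q)_m=\prod_{l=1}^m(1-q^l)$, and define

$$G(u)=\sum_{m\ge0}(q)_m\frac{(-u)^m}{m!},\qquad\chi(u)=uG(u).$$

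Euler's identity $\sum_jt^j/(q)_j=\prod_{l\ge0}(1-tq^l)^{-1}$, at $t=q^{m+1}$, gives $(q)_m=\sum_j\kappa_jq^{(m+1)j}$. Here $\kappa_j=(q)_\infty/(q)_j$ increases to $1$. Therefore

$$G(u)=\sum_{j\ge0}\kappa_jq^je^{-uq^j}.$$

In particular, $0<G(u)<G(0)=1$ for $u>0$. By dominated convergence,

$$\lim_{m\to\infty}\chi(uq^{-m})=\Phi(u):=\sum_{j\in\mathbb Z}uq^je^{-uq^j}.$$

Such sums are known to oscillate [5]. Indeed, for $\omega=2\pi/\log(1/q)$,

$$\int_q^1\Phi(u)u^{\mathrm i\omega-1}\,du=\Gamma(1+\mathrm i\omega)\ne0,$$

whereas a constant function would give zero. So the continuous function $\Phi$ takes a whole interval of values.

Choose $N$ points at which its values are in the required order, and multiply them by successively much larger powers of $1/q$. We obtain $0<u_1<\dots<u_N$ with

$$\chi(u_{\rho(1)})<\dots<\chi(u_{\rho(N)}).\tag{2}$$

*Step 2: The environment.* Let $\lambda=\ell/(1-q^\ell)$, where $\ell$ is a large integer.

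- In $L_0$, the actions $a_1,\dots,a_N$ have only the stream $r_i=1$, and $a_K$ has only $\nu_K=\lambda\delta_{-(1-q)}$.
- In $L_1$, each action $a_k$ with $k\le N$ has $\nu_k=\delta_{-s_k}$, where $s_k=Nu_k/\lambda$.

For large $\ell$ and $b<1$, we have $a_1\succ\dots\succ a_K$ in $L_0+bL_1$, and all rates are below $\theta$.

Write $z=p_K$ and $D=p_i-p_j$, with distinct $i,j\le N$. For $d=0,1,2$,

$$L_0\big(D^dg(z)\big)=D^dz\Big[d\,g(z)-(1-z)g'(z)+\lambda\big(q^dg(qz)-g(z)\big)\Big].\tag{3}$$

Let $\mu$ satisfy (a) and (b), and write $E$ for $E_\mu$. Since $L_0z<0$ when $z>0$, the measure $\mu$ is carried by $\{z=0\}$. From such a state, the penalty of $a_k$ changes $z$ to $u_k/\lambda$, and changes $D$ to

$$D_k=(1-s_k)D-\frac{u_k}{\lambda}(1_{k=i}-1_{k=j}).$$

*Step 3: The second moment.* Take $c=(1-q^2)/4$ and $\varphi(z)=1-c(1-e^{-\lambda z})$. For $d=2$ and $g=\varphi$, the bracket in (3) is at most $2-2c\lambda$, which is negative for large $\ell$. By (b),

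$$E[D^2]\le\sum_{k\le N}\varphi(u_k/\lambda)\,E[p_kD_k^2]\le\big(1-c(1-e^{-u_1})\big)\,E\big[(|D|+u_N/\lambda)^2\big].$$

It follows that $\|D\|_2=O(1/\lambda)$, uniformly in $\mu$. This holds for all pairs $i,j$, so also $\|p_k-1/N\|_2=O(1/\lambda)$ for $k\le N$.

*Step 4: The first moment.* For $d=1$, comparison of coefficients shows that the bracket in (3) vanishes for

$$g(z)=\sum_{m\ge0}z^m\prod_{l=1}^m\Big(1-\frac{\lambda(1-q^l)}{l}\Big).$$

This is a polynomial, because the factor with $l=\ell$ is zero. For $l\le\ell$, we have $|1/\lambda-(1-q^l)/l|\le1/l$. Hence $g(u/\lambda)\to G(u)$ as $\ell\to\infty$, by dominated convergence.

Applying (b) to $\pm Dg(z)$ gives

$$E[D]=\sum_{k\le N}g(u_k/\lambda)\,E[p_kD_k].$$

By Step 3,

$$E[p_kD_k]=\frac{E[D]}N-\frac{u_k}{N\lambda}(1_{k=i}-1_{k=j})+O(\lambda^{-2}).$$

Consequently, uniformly in $\mu$,

$$\lambda E[p_i-p_j]\longrightarrow\frac{\chi(u_j)-\chi(u_i)}{N-\sum_kG(u_k)}.$$

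The denominator is positive. By (2), for large $\ell$ the mean of every such $\mu$ lies in the open set $\{p_{\rho(1)}>\dots>p_{\rho(N)}\}$. Lemma 1 completes the proof. □

Thus no bound on the rates makes all automata with three or more actions order preserving. The differences produced by this construction are small, however. Next, we make them as large as possible.

## V. Arbitrary Limiting Probabilities

*Theorem 5:* Let $K\ge4$, let $\theta,\epsilon>0$, and let $\mathbf y$ be any probability vector. There are a Q-MRL automaton, with all rates other than $\alpha^1$ below $\theta$, and an environment, such that

$$a_1\succ a_2\succ\dots\succ a_{K-2}\qquad\text{and}\qquad|P_k^*-y_k|<\epsilon\quad\text{for all }k.$$

For example, take $\mathbf y=(0,1,0,0)$. Then the dominated action $a_2$ has limiting probability above $1-\epsilon$, whatever the initial state.

Put $N=K-2$, and call the last two actions $a_U$ and $a_V$. Fix

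$$\tfrac12\ge s_1>\dots>s_N>0,\qquad0<\gamma<s_N^2,$$

and let $v>0$ be small. The weighted environment $L_0$ has no streams and no penalties, and is given by

$$\nu_i=\delta_{s_i}\quad(i\le N),\qquad\nu_U=\gamma\,\delta_{1-v^2},\qquad\nu_V=\frac{30}{v}\,\delta_v .$$

We call a reward of $a_U$ a *jackpot*, and let $\tau$ be the time of the first one. By (N2), the jump process with generator $L_0$ converges to a vertex. The probability $h_k(\mathbf p)$ of convergence to $\mathbf e_k$ is continuous, and $L_0h_k=0$.

The action $a_V$ defeats $a_1,\dots,a_N$ unless a jackpot wipes it out. The chance that $a_i$ recovers from the jackpot is proportional to the value of $p_i$ just before it. So $a_i$ benefits from the time that it spends alongside $a_U$, and larger rewards shorten this time. The next lemma makes this precise. Its $O(v)$ terms are uniform in $\mathbf p$.

*Lemma 2:* For every interior state $\mathbf p$ and every $i\le N$,

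$$h_i(\mathbf p)\le\Big(\frac v{p_V}\Big)^4+(1+O(v))\,\frac{v^2p_i}{\gamma s_i}\,\Pr(\tau<\infty),\tag{4}$$

$$h_U(\mathbf p)\ge(1-O(v))\Pr(\tau<\infty).\tag{5}$$

If all the coordinates of $\mathbf p$ other than $p_U$ are equal to $x$, then

$$\liminf_{x\to0}\,\liminf_{v\to0}\ \frac{\gamma s_i}{v^2x}\,h_i(\mathbf p)\ge\Big(1-\frac\gamma{s_i^2}\Big)^2 .\tag{6}$$

*Proof:* Fix $i\le N$, and call a reward of $a_i$ or of $a_U$ an *event*. Any other reward multiplies $p_i$ and $p_U$ by the same factor. Until the first event, the two intensities $p_i$ and $\gamma p_U$ therefore keep a constant ratio. This gives the following fact.

(∗) Given that a first event occurs, and given its time and the path before it, it is a reward of $a_i$ with probability $p_i/(p_i+\gamma p_U)$, evaluated at the initial state.

*Step 1: Without a jackpot.* Let $f=p_V^{-4}$, and suppose that $p_V\ge v$. A reward of $a_V$ has intensity $30p_V/v$. It multiplies $p_V$ by $1+\xi$, where $\xi=v(1-p_V)/p_V\le1$, and so it multiplies $f$ by at most $1-\xi/2$. Its contribution to the drift of $f$ is at most $-15(1-p_V)f$.

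The rewards of $a_1,\dots,a_N$ have total intensity at most $1-p_V$, and multiply $f$ by at most $16$. They contribute at most $15(1-p_V)f$.

Thus $f\,1_{t<\tau}$, stopped when $p_V$ falls below $v$, is a nonnegative supermartingale. Hence

$$\Pr(\tau=\infty\text{ and the limit is }\mathbf e_i)\le(v/p_V)^4 .\tag{7}$$

*Step 2: After a jackpot.* Let $\mathbf p'=v^2\mathbf p+(1-v^2)\mathbf e_U$. We claim that

$$1-\frac\gamma{s_i^2}-O(v)\le\frac{\gamma\,h_i(\mathbf p')}{v^2p_i}\le1+O(v),\qquad h_U(\mathbf p')\ge1-O(v).\tag{8}$$

To reach $\mathbf e_i$, the action $a_i$ must be rewarded at least once. We have $p_i'/p_U'\le v^2p_i/(1-v^2)$, and each further jackpot multiplies this ratio by at most $v^2$. Summing (∗) over the number of jackpots that precede the first reward of $a_i$ gives the upper bound.

At $\mathbf p'$, the actions other than $a_U$ have total intensity at most $30v$. So the next reward goes to $a_i$ with probability at least $v^2p_i/(\gamma+30v)$. After $k\ge1$ consecutive rewards of $a_i$, its intensity is at least $s_i$, and that of the other actions is at most $(1-s_i)^k(\gamma+30v)$. The run therefore continues forever with probability at least $1-(\gamma+30v)/s_i^2$. This gives the lower bound.

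In the same way, all the rewards from $\mathbf p'$ onward are jackpots with probability $1-O(v)$. This proves (8), and (5) follows.

*Step 3: At the jackpot.* Let $t_1<t_2<\cdots$ be the reward times of $a_i$. Jackpots have intensity $\gamma p_U$, and rewards of $a_i$ have intensity $p_i$. Using the compensation formula twice,

$$J:=E[p_i(\tau-);\,\tau<\infty]=\gamma E\int_0^\tau p_Up_i\,dt=\gamma\sum_{k\ge1}E[p_U(t_k-);\,t_k<\tau].\tag{9}$$

On $\{t_k<\tau\}$, we have $p_U(t_k-)\le(1-s_i)^{k-1}p_U(0)$. By (∗),

$$\Pr(t_1<\tau)=\frac{p_i}{\gamma p_U}\Pr(\tau<t_1)\le\frac{p_i}{\gamma p_U}\Pr(\tau<\infty).$$

Hence $J\le(p_i/s_i)\Pr(\tau<\infty)$. With (7), (8) and the strong Markov property, this proves (4).

*Step 4: A lower bound for $J$.* Let $w=1-p_i-p_U$. Its drift is at most $30w$, so

$$\Pr\Big(\sup_{t\le T}w(t)\ge\eta\Big)\le w(0)e^{30T}/\eta .$$

While $w\le1/2$, events have intensity at least $\gamma/2$. Therefore, as $w(0)\to0$, any fixed number of events occur with probability tending to one, and the supremum of $w$ until then tends to zero in probability. Both statements are uniform in $v$.

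Now take the initial state of (6), and let $x\to0$. By (∗), $\Pr(t_1<\tau)\sim x/\gamma$. Also by (∗), conditioning on the type of the first event does not change the law of the path before it. So, given $t_1<\tau$, the state at time $t_1$ converges in probability to $s_i\mathbf e_i+(1-s_i)\mathbf e_U$.

The ratio $p_i/p_U$ changes only at events, and $w$ remains negligible. Hence the types of the next finitely many events, and the states at them, converge in law to those of the process with $w=0$.

In that process, after $l$ rewards of $a_i$ and no jackpot, $p_U=(1-s_i)^l$. The next event is then a jackpot with probability at most $\gamma(1-s_i)^l/s_i$. These bounds add up to at most $\gamma/s_i^2$. Keeping finitely many terms of (9), and then letting their number grow, we obtain

$$\liminf_{x\to0}\,\inf_v\frac Jx\ge\Big(1-\frac\gamma{s_i^2}\Big)\sum_{k\ge1}(1-s_i)^{k-1}=\frac{1-\gamma/s_i^2}{s_i}.$$

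Together with (8), this proves (6). □

*Proof of Theorem 5:* We may assume that all the $y_k$ are positive. Choose $s_1<\min(\theta,1/2)$, and then $s_2,\dots,s_N$ with

$$\frac{s_i}{s_{i+1}}>2\max\Big(1,\frac{y_{i+1}}{y_i}\Big).\tag{10}$$

For small $x>0$, let $\beta_k=(K-1)x$ for $k\ne V$, and let $\beta_V=(K-1)x^2$. In $L_1$, action $a_k$ has $\nu_k=b_k\delta_{-\beta_k}$. The weights $b_k>0$ will be chosen last. Define

$$Q_{kl}=h_l(T_{k,-\beta_k}\mathbf e_k).$$

From an interior state, any action has a positive probability of receiving all future rewards. So $Q$ is a stochastic matrix with positive entries. It does not depend on the $b_k$. Let $\pi$ be its invariant probability vector.

*Step 1: The vector $\pi$.* Fix $\gamma$ and $x$, and let $v\to0$. By (4), $Q_{ki}=O(v^2)$ for all $k$ and all $i\le N$.

From the state $T_{V,-\beta_V}\mathbf e_V$, the very first reward is a jackpot with probability at least $\gamma x^2v/30$. Dividing (4) by (5) at this state, and using $\pi_VQ_{VU}\le\pi_U$, we get

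$$\pi_VQ_{Vi}\le\pi_U\frac{Q_{Vi}}{Q_{VU}}\le\pi_U\frac{v^2}{\gamma s_i}\big(x^2+O(v)\big).$$

Let $\sigma=\pi_1+\dots+\pi_N$. The invariance equations give $\sigma\le O(v^2)(\pi_U+\sigma)$, so $\sigma=O(v^2)\pi_U$. Therefore

$$0\le\frac{\pi_i}{\pi_U}-Q_{Ui}\le\frac{v^2}{\gamma s_i}\big(x^2+O(v)\big).$$

The entry $Q_{Ui}$ is bounded above by (4) and below by (6). Choosing first $\gamma$, then $x$, and then $v$ small enough, we can make all the numbers

$$\frac{\gamma s_i}{v^2x}\cdot\frac{\pi_i}{\pi_U},\qquad i\le N,$$

as close to $1$ as we wish. Thus $\pi_i$ is asymptotically proportional to $1/s_i$. By (10), we can fix the parameters so that $\pi_{i+1}/\pi_i>y_{i+1}/y_i$ for all $i<N$, and so that $v$ and all the $\beta_k$ are below $\theta$.

*Step 2: The weights.* Set $b_k=\pi_k/y_k$. Then $b_1<\dots<b_N$. The actions $a_1,\dots,a_N$ have decreasing rewards of equal weight, and equal penalties of increasing weight. Hence $a_1\succ\dots\succ a_N$ in $L_0+bL_1$.

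Let $\mu$ satisfy (a) and (b). By (a), it is invariant for the jump process with generator $L_0$. So it is carried by the vertices, say with masses $\mu_k$. Applying (b) to $\pm h_l$ gives

$$\sum_k\mu_kb_kQ_{kl}=\mu_lb_l\qquad\text{for all }l.$$

Thus $\mu_kb_k$ is proportional to $\pi_k$, and so $\mu_k=y_k$. Lemma 1, with $\mathcal O$ the $\epsilon$-neighborhood of $\mathbf y$, completes the proof. □

With equal weights $b_k$, the same argument gives an inverse law. The actions $a_1,\dots,a_N$ then differ only in the size of their reward, and their limiting probabilities are nearly *inversely* proportional to that size.

Finally, the number of actions in Theorem 3 cannot be increased.

*Theorem 6:* Let $K\ge4$ and $M>0$. There are a Q-MRL$_\alpha$ automaton, an environment with $a_1\succ a_2$, and an interior initial state with $P_1(0)=P_2(0)$, such that absorption at $\mathbf e_2$ is more than $M$ times as likely as absorption at $\mathbf e_1$.

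*Proof:* Take $L_0$ with $s_1/s_2>M$, and the initial state of (6). By (4) and (6), $h_2>Mh_1$ for suitable $\gamma$, $x$ and $v$. Add atoms at $0$ to equalize the total masses, and normalize. This does not change the absorption probabilities.

It remains to make all the response probabilities positive. From a state with $p_k>1-\eta$, the probability of ever selecting another action is at most $\eta/A_k$. So each absorption probability is lower semicontinuous in the response probabilities. Since they add up to one, they are continuous. We may therefore mix every $\nu_k$ with a small multiple of the uniform distribution on the responses. □

## VI. Conclusion

In this note, we asked whether linear Multiple Response automata with common rates respect stochastic dominance. With penalties, this is guaranteed exactly when there are two actions. It can fail with three, even when the rates are arbitrarily small and the actions are totally ordered. With four actions and one large reward rate, a dominated action can have limiting probability arbitrarily close to one. Without penalties, and for actions that start with equal probabilities, the order is guaranteed exactly when there are at most three actions.

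Our examples use widely separated rates and response probabilities, and we have not estimated how fast they converge. We do not know whether a dominated action can have limiting probability close to one when all the rates are small, or when there are only three actions. We also leave open whether every automaton with $R=P=1$ is order preserving.
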